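# On the Variance Bias of Sequential Elimination Algorithms: A Phase Transition at the Quadratic Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how sequential elimination algorithms for fixed-budget best-arm identification respond to the variances of the arms. The Nonlinear Sequential Elimination algorithm of Shahrampour, Noshad, and Tarokh has a parameter $p>0$, with $p=1$ giving Successive Rejects. We prove that among many nearly tied arms it selects the noisiest when $p<2$ and the quietest when $p>2$. We find the exact power of the number of arms $K$ that governs the probability of selecting the best arm. The bias can override a difference in means. For every $p\neq2$, there are instances where half of the arms are optimal, the others have gap $\Delta$, and the algorithm fails with probability tending to one until its budget reaches $K^{\tau^*}/\Delta^2$. The exponent $\tau^*>0$ is explicit and sharp. For $p=2$, a budget of order $1/\Delta^2$ suffices, provided that the first round gives each arm polylogarithmically many samples. Finally, we show that reusing samples across rounds can make Sequential Halving worse by a factor polynomial in $K$.

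## I. Introduction

In fixed-budget best-arm identification, a player divides $T$ samples among $K$ arms and then recommends the arm that appears to have the largest mean. The standard algorithms work by elimination: they sample all remaining arms equally, discard those with the lowest averages, and repeat. Successive Rejects (`Succ-Rej`) [1] and Sequential Halving (`Seq-Halv`) [2] are of this kind. Shahrampour, Noshad, and Tarokh [3] embed `Succ-Rej` in a family called Nonlinear Sequential Elimination (`N-Seq-El`). When $k$ arms remain, it has sampled each of them a number of times proportional to $k^{-p}$.

In [3], the parameter $p$ is tuned to the gaps between the means. We ask what it does to arms that differ in *variance*. The algorithm never computes a variance, and it is not clear which way it should lean. A noisy arm is more likely to come last in an early round, but also more likely to build a large lead. The net effect compounds over all the rounds in which the means cannot yet be told apart.

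### A. Our Contribution

We first show that, while the gaps are unresolved, `N-Seq-El` acts as a repeated test against a square-root boundary. The height of the boundary changes sign at $p=2$. This gives the exact polynomial order of the probability of selecting the best arm, for every $p$ and for arbitrary bounded reward distributions (Theorem 2).

We then consider instances with many optimal arms. For each $p\ne2$, we find a sharp budget threshold below which the algorithm is almost always wrong, although a random guess is right half of the time (Theorem 4). At $p=2$, the bias against an optimal arm is at most a constant factor, and the simple regret is of order $1/\sqrt T$ with a constant independent of $K$ (Theorem 5).

Finally, [3] points out that `Succ-Rej` retains the samples of earlier rounds while `Seq-Halv` does not. We prove that retaining them in `Seq-Halv` can multiply the required budget by a power of $K$, even for i.i.d. Gaussian rewards (Theorem 6).

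### B. Related Work

The sharpest analyses of elimination schedules concern the error exponent as $T\to\infty$ with $K$ fixed. Wang et al. [4] refine the exponent of `Succ-Rej`, and Khair and Komiyama [5] optimize the schedule for Gaussian arms with a common variance. Zhao et al. [6] analyze `Seq-Halv` with many good arms, and Lalitha et al. [7] adapt its sampling to unequal variances. For a class of one-parameter models, Gupta and Miescke [8] prove optimality properties of ranking by cumulative sums. Retaining samples is known to be harmful under time-varying shocks [9], whereas our rewards are stationary.

The closest question is that of Haupt and Narayanan [10]. They show that $\varepsilon$-Greedy, with a fixed number of arms, prefers a deterministic arm to a noisy one with the same mean. Their proof uses the $n^{-1/2}$ law for a random walk to stay positive, which also explains our critical value. Goschin et al. [11] show, in an infinite-population model, that truncation selection optimizes order statistics rather than means. To our knowledge, the variance preference of elimination schedules has not been studied.

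Square-root boundary exponents are classical [12], [13]. Klump [14] obtains the inverse first-passage problem as the hydrodynamic limit of identical Brownian particles removed by rank. We need unequal variances, and we must follow the system until a vanishing fraction of it is left. Our proof borrows the order-preserving coupling used for branching–selection systems [15], and Lemma 7 is in the spirit of continuity results for persistence exponents [16].

### C. Organization

Section II states the problem. Section III gives the selection probabilities, Section IV treats many optimal arms, and Section V treats `Seq-Halv`. Section VI concludes, and the Appendix (Section VII) contains all proofs.

## II. Preliminaries

**Notation:** Limits are taken as $K\to\infty$, and the instance and the budget may depend on $K$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on fixed parameters, such as $p$ and the bounds on the variances. A probability is *negligible* if it decays faster than every power of $K$.

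### A. Problem Statement

Arm $i$ yields i.i.d. rewards in $[0,1]$ with mean $\mu_i$ and standard deviation $\sigma_i$, independently across arms. We assume $\mu_1=\max_i\mu_i$ and write $\Delta_i=\mu_1-\mu_i$. An arm is *optimal* if $\Delta_i=0$. The average of the first $n$ rewards of arm $i$ is $\bar x_{i,n}$.

We index the rounds of `N-Seq-El` by the number of active arms. Let
$$
C_p=2^{-p}+\sum_{k=2}^Kk^{-p},\qquad N=\frac{T-K}{C_p},\qquad n_k=\lceil Nk^{-p}\rceil .
$$
In round $k=K,K-1,\dots,2$, the algorithm brings each active arm to $n_k$ samples and discards the one with the smallest average. Ties are broken by any fixed order. The last remaining arm is the output $J$. Up to rounding, the first round gives each arm $m:=NK^{-p}$ samples.

**Problem 1.** *Determine how the distribution of $J$ depends on $\sigma_1,\dots,\sigma_K$.*

We use two assumptions, with constants $0<\sigma_-\le\sigma_+\le1/2$ and $\sigma,\alpha>0$.

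- **(A1)** $m\ge(\log K)^{40}$, $\sigma_i\in[\sigma_-,\sigma_+]$ for all $i\ge2$, and $\sigma_1\to\sigma$.
- **(A2)** Each of $\sigma_-$ and $\sigma_+$ is the standard deviation of at least $\alpha K$ of the arms $2,\dots,K$.

The condition on $m$ allows a Gaussian approximation, and its exponent is not optimized. We allow $\sigma_-=\sigma_+$, and $\sigma$ may lie outside $[\sigma_-,\sigma_+]$.

### B. Previous Performance Guarantees and Our Result

When the nonzero gaps are of order $\Delta$, the error bounds of [1], [3] decay exponentially in $m\Delta^2$. They are therefore vacuous when $m\Delta^2\to0$. Similarly, when half of the arms are optimal and the rest have gap $\Delta$, the bound of [6] for `Seq-Halv` requires $T$ to be at least of order $K/\Delta^2$. Our results describe the algorithms below these budgets. Table I summarizes them.

*Table I. Behavior of `N-Seq-El` when $m\ge(\log K)^{40}$. The extreme exponents are approached as the ratio of the variances grows.*

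| | $p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|
| Output among tied arms | noisiest | each arm has probability $\ge\kappa/K$ | quietest |
| Budget when half of the arms are optimal | up to $K^{\max\{1,p\}}/\Delta^2$ | $O(1/\Delta^2)$ | up to $K^{p-2}/\Delta^2$ |

## III. Variance Bias of Nonlinear Sequential Elimination

Let $B$ be a standard Brownian motion. The square-root boundary exponent $\lambda(c)$ is defined by
$$
\mathbb P\big(B(t)>c\sqrt t\ \text{ for all } 1\le t\le v\big)=v^{-\lambda(c)+o(1)},\qquad v\to\infty. \tag{1}
$$
It is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. It equals $j/2$ at the largest zero of the $j$-th probabilists' Hermite polynomial, so
$$
\lambda(0)=\tfrac12,\qquad\lambda(1)=1,\qquad\lambda(\sqrt3)=\tfrac32,\qquad\lambda\Big(\sqrt{3+\sqrt6}\Big)=2 .
$$
Define
$$
\zeta_p=\lambda^{-1}(1/p),\qquad\theta_p=\max\{\sigma_-\zeta_p,\ \sigma_+\zeta_p\},\qquad\beta=\lambda(\theta_p/\sigma). \tag{2}
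$$
Both $\zeta_p$ and $\theta_p$ have the sign of $2-p$.

**Theorem 2.** *Assume (A1) and (A2). Suppose that $\Delta\le\Delta_i\le C\Delta$ for all $i\ge2$, and that $\log\big(1/(m\Delta^2)\big)/\log K\to a\in(0,\infty]$. The case $\Delta=0$ is included, with $a=\infty$. Then*
$$
\mathbb P(J=1)=K^{-\min\{a,p\}\,\beta+o(1)} .
$$

The idea is as follows. After $n$ samples per arm, the schedule keeps a fraction $(n/m)^{-1/p}$ of the arms. By (1), identical arms are thinned at this rate by a cutoff lying $\zeta_p$ standard errors above the mean. Among arms of different variances, the type that can sustain the highest cutoff takes over the population, and the cutoff settles at $\mu_1+\theta_p/\sqrt n$. Arm 1 must stay above it until its advantage becomes visible at $n\approx mK^a$, or until the game ends at $n\approx mK^p$.

Noise helps an arm to clear a cutoff above its mean, and it hurts against a cutoff below its mean. At $p=2$, the cutoff is the mean itself, so the scale of the noise does not matter.

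**Corollary 3.** *Assume (A1) and (A2), with $\sigma_1\in[\sigma_-,\sigma_+]$ and all means equal. Then $\sigma_J\to\sigma_+$ in probability if $p<2$, and $\sigma_J\to\sigma_-$ in probability if $p>2$.*

There is no upper limit on $T$ in the corollary, so a larger budget does not remove this bias. Table II evaluates Theorem 2 in a simple case.

*Table II. The probability that arm 1 is selected, up to a factor $K^{o(1)}$, when all means are equal and its variance is $v$ times that of every other arm.*

| $v$ | $1/(3+\sqrt6)$ | $1/3$ | $1$ | $v\to\infty$ |
|---|---|---|---|---|
| $p=1$ (`Succ-Rej`) | $K^{-2}$ | $K^{-3/2}$ | $K^{-1}$ | $K^{-1/2}$ |
| $p=2$ | $K^{-1}$ | $K^{-1}$ | $K^{-1}$ | $K^{-1}$ |

## IV. Performance with Many Optimal Arms

If many arms are optimal, the early rounds only need to keep one of them. The bias can remove them all.

In a *two-group instance*, $K/2$ arms are optimal with standard deviation $\sigma_{\rm opt}$. The other $K/2$ arms have gap $\Delta>0$ and standard deviation $\sigma_{\rm sub}$. Both standard deviations are positive constants, and we write $\rho=\sigma_{\rm sub}/\sigma_{\rm opt}$.

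**Theorem 4.** *Consider two-group instances with $m\ge(\log K)^{40}$ and $T\Delta^2=K^{\tau+o(1)}$. Let*
$$
\tau^*=\max\{1,p\}-\min\Big\{p,\ \frac1{\lambda(\rho\zeta_p)}\Big\}.
$$

*(i) If $\tau>\tau^*$, then $\mathbb P(J\text{ is optimal})\to1$.*

*(ii) If $(2-p)(\rho-1)>0$, then $\tau^*>0$, and $\tau<\tau^*$ implies $\mathbb P(J\text{ is optimal})\to0$.*

For `Succ-Rej`, equal variances give $\tau^*=0$. Tripling the variance of the suboptimal arms gives $\tau^*=1/3$, and $\tau^*\to1$ as $\rho\to\infty$. Thus a constant change in the noise changes the required budget by a power of $K$.

For $p=2$, we have $\tau^*=0$ for every $\rho$. The next theorem removes the factor $K^{o(1)}$ in this case and allows arbitrary gaps.

**Theorem 5.** *Let $p=2$, $m\ge(\log K)^{40}$, and $\sigma_i\ge\sigma_->0$ for all $i$.*

*(i) There is $\kappa=\kappa(\sigma_-)>0$ such that, for large $K$, every optimal arm is selected with probability at least $\kappa/K$.*

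*(ii) Suppose that at least $\alpha K$ arms are optimal. For each $\delta>0$ there is $C=C(\alpha,\delta,\sigma_-)$ such that, for large $K$,*
$$
\mathbb P\big(\Delta_J>C/\sqrt T\big)\le\delta .
$$

By Theorem 4, part (ii) is false for every $p\ne2$. The condition on $m$ requires $T$ to be at least of order $K^2(\log K)^{40}$, so the theorem concerns small gaps.

For example, let the optimal arms pay $\frac12+\Delta\pm\frac14$ and the others pay $\frac12\pm\frac{\sqrt3}4$, with fair signs. Take $\Delta=K^{-2}$ and $T=\lceil K^{4.3}\rceil$. With probability tending to one, `Succ-Rej` returns a suboptimal arm and `N-Seq-El` with $p=2$ returns an optimal one.

## V. Reusing Samples in Sequential Halving

In this section, rewards are Gaussian, $K=2^R$, and $\ell=\lfloor T/(KR)\rfloor\ge1$. Round $r=1,\dots,R$ draws $\ell2^{r-1}$ new samples from each active arm and keeps the better half. The *fresh* version ranks the arms by their new samples, as in [2]. The *pooled* version ranks them by all their samples.

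**Theorem 6.** *Consider Gaussian two-group instances with $\rho>1$, and let $\beta_H=1+(\rho-1)\log_2(3/2)$.*

*(i) For each $\delta>0$ there is $C=C(\delta,\sigma_{\rm opt},\sigma_{\rm sub})$ such that the fresh version returns an optimal arm with probability at least $1-\delta$ whenever $T\ge C\Delta^{-2}\log K$.*

*(ii) If $T\le K^\tau\Delta^{-2}$ for a fixed $\tau<1-1/\beta_H$, the pooled version returns a suboptimal arm with probability tending to one.*

A cutoff at the mean would keep half of the arms in each fresh round. With pooled samples it would keep about three quarters or more, because survivors carry their lead forward. To keep only half, the pooled version must cut above the mean, which favors noisy arms. We do not claim that the exponent in (ii) is sharp.

## VI. Conclusion

The exponent of an elimination schedule determines a preference over variances. We computed this preference for `N-Seq-El`, found the budget needed to overcome it, and showed that the quadratic schedule is the only neutral member of the family. The same mechanism can make sample reuse costly in `Seq-Halv`. The results are asymptotic in $K$. The size of the bias for moderate $K$ and the exact threshold for pooled halving remain open.

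## VII. Appendix

Let $Z_s=e^{-s/2}B(e^s)$ be the stationary Ornstein–Uhlenbeck process, and let $\gamma$ be the standard Gaussian measure.

**Fact 1** (Square-root boundaries; see [12], [13]). *The time-$s$ transition operator of $Z$, killed on leaving $(c,\infty)$, is self-adjoint on $L^2(\gamma)$ with norm $e^{-\lambda(c)s}$. The norm is attained at an eigenfunction $\phi$ that is positive on $(c,\infty)$, grows polynomially, and solves $\phi''-z\phi'=-2\lambda(c)\phi$ with $\phi(c)=0$. The function $\lambda$ satisfies (1) and is an increasing bijection from $\mathbb R$ onto $(0,\infty)$.*

**Fact 2** (Strong approximation [17]). *There is a universal $\kappa>0$ such that centered i.i.d. variables $\xi_1,\dots,\xi_n\in[-1,1]$ of variance $v$ can be coupled with $B$ so that, for all $x>0$,*
$$
\mathbb P\Big(\max_{l\le n}|\xi_1+\dots+\xi_l-\sqrt v\,B(l)|>x\Big)\le(1+n)e^{-\kappa x}.
$$

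**Fact 3** (Gaussian inequalities). *Let $X$ be a centered Gaussian vector or continuous process.*

*(a) The map $v\mapsto\mathbb P(X>v\text{ in every coordinate})$ is log-concave [18].*

*(b) If all covariances are nonnegative, then increasing events are positively correlated [19].*

*(c) If $X_1,X_2$ are standard with correlation in $[0,2/3]$, then $\|f(X_1)g(X_2)\|_{6/5}\le\|f\|_{L^2(\gamma)}\|g\|_{L^2(\gamma)}$ (hypercontractivity [20]).*

*(d) For $q>1$ and a shift $f$ of Cameron–Martin norm $\|f\|$, the Cameron–Martin formula and Hölder's inequality give $\mathbb P(X+f\in E)\le\mathbb P(X\in E)^{1-1/q}e^{(q-1)\|f\|^2/2}$.*

**Fact 4** (Relative deviations [21]). *Let $\hat P$ be the empirical law of $n\ge2$ independent draws from a law $P$ on $\mathbb R^d$. With probability at least $1-\delta$, every orthant $O=\{x:x>v\}$ satisfies $P(O)\le2\hat P(O)+C(d\log n+\log(1/\delta))/n$, where $C$ is universal.*

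By Fact 3(a), $\lambda$ is convex. Since it is strictly increasing,
$$
\lambda(\zeta_p+\varepsilon)\ge1/p+\kappa\varepsilon\qquad\text{for all }\varepsilon>0. \tag{3}
$$

### Auxiliary Lemmas

For $\varepsilon\in(0,1)$, put $h=1/\lceil\varepsilon^{-3}\rceil$. We call the intervals $((j-1)h,jh]$ *cells*.

**Lemma 7.** *Let $c\in\mathbb R$.*

*(a) Let $F$ be a finite set of times that meets every cell of $u$ distinct unit intervals $(j-1,j]$. Then, with universal constants,*
$$
\mathbb P(Z_s\ge c+\varepsilon\text{ for all }s\in F)\le\big(e^{-\lambda(c)}+Ce^{-\kappa/\varepsilon}\big)^u .
$$

*(b) There are $\eta,\varepsilon'>0$, depending on $c$ and $\varepsilon$, such that for all large integers $L$ and every union $D\subset(0,L]$ of at least $\varepsilon L$ cells,*
$$
\mathbb P\big(Z_s>c+\varepsilon'-\varepsilon\mathbf 1_D(s)\text{ for all }s\in[0,L]\big)\ge e^{-(\lambda(c)-\eta)L}.
$$

*Proof.* (a) By the Markov property, the probability is at most the product of the $L^2(\gamma)$ norms of one sub-Markov operator for each unit interval. Each norm is at most one.

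Consider an interval all of whose cells meet $F$, say $(0,1]$. On the event, either $Z>c$ throughout $[0,1]$, or $|Z_s-Z_{s'}|\ge\varepsilon$ for some $s,s'\in[0,1]$ with $|s-s'|\le h$. The first case contributes at most $e^{-\lambda(c)}$ to the norm, by Fact 1.

The second case is an event $\Omega$ with $\mathbb P(\Omega)\le Ch^{-1}e^{-\kappa\varepsilon^2/h}$. Since $Z_0$ and $Z_1$ have correlation $e^{-1/2}<2/3$, Hölder's inequality and Fact 3(c) give
$$
\mathbb E\big[|f(Z_0)g(Z_1)|;\Omega\big]\le\mathbb P(\Omega)^{1/6}\|f\|_2\|g\|_2 .
$$
So this case contributes at most $Ce^{-\kappa/\varepsilon}$.

(b) Let $E$ be the event with $\varepsilon'=0$, and put $n=L/h$. Let $Q^c(x,y)$ be the time-$h$ kernel of $Z$ killed at $c$, relative to $\gamma$. Normalize $\phi$ in $L^2(\gamma)$ and extend it by zero. On $(c,\infty)^{n+1}$, the density
$$
e^{\lambda(c)L}\,\phi(x_0)\prod_{j=1}^nQ^c(x_{j-1},x_j)\,\phi(x_n)
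$$
defines a stationary Markov chain. Denote its expectation by $\tilde{\mathbb E}$. Jensen's inequality gives
$$
\mathbb E[\phi(Z_0)\phi(Z_L);E]\ \ge\ e^{-\lambda(c)L}\,\tilde{\mathbb E}\prod_{\text{cell }j\subset D}\frac{Q^{c-\varepsilon}}{Q^c}(x_{j-1},x_j)\ \ge\ e^{-(\lambda(c)-\eta_0\varepsilon)L},
$$
where $\eta_0=\tilde{\mathbb E}\min\{1,\log(Q^{c-\varepsilon}/Q^c)(x_0,x_1)\}>0$.

The left side is at most $\|\phi\|_{2q}^2\,\mathbb P(E)^{1-1/q}$ for every $q>1$. To raise the barrier by $\varepsilon'$, apply Fact 3(d) to the constant shift $\varepsilon'$, whose squared norm is $\varepsilon'^2(1+L/4)$. Taking $q$ large and then $\varepsilon'$ small proves the claim with $\eta=\eta_0\varepsilon/2$. ∎

Write $S_i(n)=n(\bar x_{i,n}-\mu_i)$ and $z_i(n)=S_i(n)/(\sigma_i\sqrt n)$.

**Lemma 8.** *Suppose that $m\ge(\log K)^{40}$ and that the $\sigma_i$ are bounded below. Let $(\log K)^{-7}\le h\le1$ and $t_j=me^{jh}$. For large $K$, each arm can be coupled with a Brownian motion $B_i$, independently across arms, so that:*

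*(a) For $j\ge0$, the increments of $B_i$ after $t_j$ are independent of its path up to $t_j$ together with the first $\lfloor t_j\rfloor$ rewards.*

*(b) With probability at least $1-e^{-(\log K)^2}$, we have $|z_i(n)-B_i(n)/\sqrt n|\le(\log K)^{-2}$ for all $i$ and all $n\ge m$.*

*Proof.* Apply Fact 2 independently on the blocks $(0,\lfloor t_0\rfloor]$ and $(\lfloor t_{j-1}\rfloor,\lfloor t_j\rfloor]$, $j\ge1$, and concatenate the Brownian paths. This gives (a).

The error in block $j$ is at most $t_j^{1/4}$, for all arms and blocks, except with probability
$$
K\sum_{j\ge0}(1+t_j)e^{-\kappa t_j^{1/4}}\le e^{-(\log K)^2}.
$$
Summing over blocks bounds the error in $z_i(n)$ by $Ch^{-1}m^{-1/4}\le C(\log K)^{-3}$. ∎

We put $Z^i_s=B_i(me^s)/\sqrt{me^s}$. These are independent copies of $Z$, and round $k$ takes place at time $s_k=\log(n_k/m)$.

Besides the *full run* of the algorithm, we use a *reduced run* on the arms $2,\dots,K$. In round $k$, it holds $k-1$ arms, brings each to $n_k$ samples, and discards the worst. In either run, let $y_k$ be the average of the arm discarded in round $k$, and define the cutoff
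$$
\Theta_k=\sqrt{n_k}\,(y_k-\mu_1).
$$
The reduced run is independent of arm 1. By induction, as long as arm 1 is active in the full run, its competitors are exactly the arms of the reduced run. Hence, with the cutoffs of the reduced run, an active arm 1 survives round $k$ if $\sigma_1z_1(n_k)>\Theta_k$, and only if $\sigma_1z_1(n_k)\ge\Theta_k$.

The next lemma is the main step. It makes no assumption on the means.

**Lemma 9.** *Consider a full or reduced run whose arms have standard deviations in $[\sigma_-,\sigma_+]$, with $m\ge(\log K)^{40}$. There is $\varepsilon_0>0$ such that for large $K$, all $(\log K)^{-2}\le\varepsilon\le\varepsilon_0$, and all integers $\varepsilon^{-20}\le g\le K$,*
$$
\mathbb P\big(\Theta_k\le\theta_p+3\varepsilon\text{ for all }k\ge g\big)\ge1-Ce^{-\sqrt g}-e^{-(\log K)^2}.
$$

*Proof.* It suffices to find, in each round $k\ge g$, an active arm with $z_i(n_k)\le\zeta_p+5\varepsilon$. Indeed, $y_k\le\bar x_{i,n_k}$ then gives $\Theta_k\le\sigma_i(\zeta_p+5\varepsilon)\le\theta_p+3\varepsilon$.

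Use Lemma 8 with $h=1/\lceil\varepsilon^{-3}\rceil$. For $j\in\mathbb Z$, let $g_j=Ke^{-jh/p}$, and let $G_j$ be the set of arms left after all rounds with $n_k\le t_j$. Let $j^*$ be the first index with $t_{j^*}\ge n_g$, so that $g_{j^*}\ge g/2$. Since $n_k>t$ is equivalent to $Nk^{-p}>\lfloor t\rfloor$,
$$
\big||G_j|-g_j\big|\le2+Cg_j/m\quad(0\le j\le j^*),\qquad|G_j|\le g_j\quad(j<0). \tag{4}
$$

*Step 1: a comparison system.* Put $M=\zeta_p+2\varepsilon$ and
$$
a_l=\mathbb P(Z_h>M,\dots,Z_{lh}>M\mid Z_0=M).
$$
This probability increases with the starting point, so $a_l\le\mathbb P(Z_h>M,\dots,Z_{lh}>M)/\mathbb P(Z_0>M)$. Lemma 7(a) and (3) then give $a_l\le Ce^{-(1/p+\kappa\varepsilon)lh}$. Consequently,
$$
A:=\sum_{l\ge1}a_le^{lh/p}\le C\varepsilon^{-4},\qquad b:=\frac1{A+1/2}\in[\kappa\varepsilon^4,2].
$$

At each step $j\in\mathbb Z$, create a Poisson number of particles at position $M$, with mean $bg_j$. The particles move independently as copies of the chain $(Z_{jh})_j$. Each dies at the first later step at which it is at or below $M$. Thus all living particles are at or above $M$.

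At step $j$, the number strictly above $M$ is Poisson with mean $bAg_j=(1-b/2)g_j$. The total number is Poisson with mean $(1+b/2)g_j$. Let $\mathcal E$ be the event that both numbers are within $bg_j/8$ of their means for all $j\le j^*$. Since $\varepsilon^8g\ge g^{3/5}$ and $h^{-1}\le g$,
$$
\mathbb P(\mathcal E^c)\le\sum_{j\le j^*}4e^{-\kappa b^2g_j}\le Ce^{-\sqrt g}.
$$
For small $\varepsilon_0$ and large $K$, the error in (4) is at most $bg_j/8$. So on $\mathcal E$ there are always at least $|G_j|$ particles.

*Step 2: the particles dominate the arms.* Say that *domination* holds at step $j$ if each $i\in G_j$ can be matched to a distinct particle at or above $Z^i_{jh}$. Start at a step $j_0<0$, with the particle configuration independent of the arms. The number of particles above any fixed level tends to infinity in probability as $j_0\to-\infty$. Hence domination holds at $j_0$ with probability tending to one.

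While domination holds, move each matched particle with the Gaussian innovation of its arm. Use fresh innovations for all other particles, and for all particles once domination fails. By Lemma 8(a), this does not change the law of the particle system. It also preserves the order within each pair.

An arm whose particle dies is therefore at or below $M$, and it can be rematched to any free particle. On $\mathcal E$ there are enough particles, so domination persists up to $j^*$. In that case, at most $(1-3b/8)g_j$ arms of $G_j$ lie above $M$. Letting $j_0\to-\infty$, we conclude that with probability at least $1-Ce^{-\sqrt g}$,
$$
\big|\{i\in G_j:Z^i_{jh}\le M\}\big|\ge bg_j/4\qquad(0\le j\le j^*). \tag{5}
$$

*Step 3: rounds between steps.* Call $i\in G_{j-1}$ *erratic* if $|B_i(t)-B_i(t_j)|>\varepsilon\sqrt{t_{j-1}}$ for some $t\in[t_{j-1},t_j]$. Given the past, these events are independent, each with probability at most $Ce^{-\kappa/\varepsilon}\le b/100$. Also, $|G_{j-1}|\le2g_j$. By Chernoff's bound, fewer than $bg_j/4$ arms are erratic at every step $0\le j\le j^*$, except with probability $Ce^{-\sqrt g}$.

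By (5), some non-erratic $i\in G_j$ then has $Z^i_{jh}\le M$. It is active in all rounds with $n_k\in(t_{j-1},t_j]$, and on this interval
$$
B_i(t)/\sqrt t\le M+|M|(e^{h/2}-1)+\varepsilon\le\zeta_p+4\varepsilon .
$$
Lemma 8(b) completes the proof. ∎

The conclusion of Lemma 9 concerns the rewards only. From now on, we use the coupling of Lemma 8 with $h=1$, and we omit its negligible failure event.

**Lemma 10.** *In either run, let $W$ be the maximum of $|S_i(n)|$ over all pairs such that arm $i$ is sampled at least $n$ times. If $m\ge1$, then $\mathbb EW\le C\sqrt N$.*

*Proof.* For $j\ge0$, the arms sampled more than $2^j$ times are determined by the first $2^j$ rewards of each arm. There are at most $(N2^{-j})^{1/p}$ of them. By Hoeffding's maximal inequality, the largest fluctuation of their sums over $(2^j,2^{j+1}]$ has expectation at most $C\sqrt{2^j(1+\log(N2^{-j}))}$. Sum this over $2^j\le N$ and add one for the first reward. ∎

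**Lemma 11.** *Assume (A1) and (A2). Let $0<u<p$, and suppose that $mK^u\max_i\Delta_i^2\to0$. Then arm 1 survives all rounds with $n_k\le mK^u$ with probability at most $K^{-u\beta+o(1)}$.*

*Proof.* We work with the reduced run. Choose $\sigma_*\in\{\sigma_-,\sigma_+\}$ with $\sigma_*\zeta_p=\theta_p$, and call the arms with this standard deviation *favored*. Fix a small $\varepsilon>0$, with its cells of length $h$, and let $L=\lfloor u\log K\rfloor$. Call a cell in $(0,L]$ *low* if $\Theta_k\le\sigma_*(\zeta_p-\varepsilon)$ for every round with $s_k$ in that cell.

We claim that, except with negligible probability, fewer than $\varepsilon L$ cells are low. Take $\eta,\varepsilon'$ from Lemma 7(b) with $c=\zeta_p$. The following two statements fail with negligible probability.

1. For all rounds with $s_k\le L$, we have $\Theta_k\le\sigma_*(\zeta_p+\varepsilon'/2)$. This follows from Lemma 9, because these rounds have $k\ge K^{1-u/p}$.
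2. For every union $D$ of at least $\varepsilon L$ cells, at least $\frac\alpha2Ke^{-L/p+\eta L}$ favored arms satisfy $Z^i_s>\zeta_p+\varepsilon'-\varepsilon\mathbf 1_D(s)$ on $[0,L]$. This follows from Lemma 7(b), Chernoff's bound, and a union bound over the $2^{L/h}=K^{O(1)}$ choices of $D$.

Suppose that both hold and that at least $\varepsilon L$ cells are low. Let $D$ be their union. In every round with $s_k\le L$, each arm counted in the second statement has
$$
\sqrt{n_k}\,(\bar x_{i,n_k}-\mu_1)=\sigma_*Z^i_{s_k}+o(1)>\Theta_k .
$$
None of these arms is discarded by time $L$. But the schedule leaves only $(1+o(1))Ke^{-L/p}$ arms at that time. This contradiction proves the claim.

Now condition on the reduced run. At least $(1-\varepsilon)L$ unit intervals contain no low cell. Each cell of such an interval has a round with $\Theta_k>\theta_p-\sigma_*\varepsilon$. To survive that round, arm 1 needs $Z^1_{s_k}\ge\theta_p/\sigma-C\varepsilon$. By independence and Lemma 7(a), it meets all these requirements with probability at most
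$$
\big(e^{-\lambda(\theta_p/\sigma-C\varepsilon)}+Ce^{-\kappa/\varepsilon}\big)^{(1-\varepsilon)L}.
$$
Let $K\to\infty$ and then $\varepsilon\to0$. ∎

### Proof of Theorem 2

The upper bound follows from Lemma 11, with $u$ increasing to $\min\{a,p\}$.

For the lower bound, fix a small $\varepsilon$ and then a large constant $g$. For $k<g$, we have $\Theta_k\le Wg^{p/2}/\sqrt N$. By Lemmas 9 and 10, there is a constant $C'$ such that, with probability at least $1/2$, the reduced run satisfies
$$
\Theta_k\le\theta_p+3\varepsilon\quad(k\ge g),\qquad\Theta_k\le C'\quad(k<g).
$$
Put $L=p\log K$. All rounds have $s_k\in[0,L]$, and those with $k<g$ have $s_k\ge L-p\log g$. So arm 1 is selected if, in addition,
$$
Z^1>\frac{\theta_p+4\varepsilon}\sigma\ \text{ on }[0,L],\qquad Z^1>\frac{C'+1}\sigma\ \text{ on }[L-p\log g,L]. \tag{6}
$$
These events are increasing and independent of the reduced run. The second has a positive probability that does not depend on $K$. By Fact 3(b) and (1), letting $\varepsilon\to0$ after $K\to\infty$ gives $\mathbb P(J=1)\ge K^{-p\beta-o(1)}$.

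If $a<p$, take $u\in(a,p)$. The same argument, using only the first event in (6) with $L=u\log K$, shows that arm 1 survives all rounds with $n_k\le mK^u$ with probability at least $K^{-u\beta-o(1)}$. Later rounds have $n_k\Delta^2\ge K^{u-a-o(1)}$. By Hoeffding's inequality, except with negligible probability,
$$
|\bar x_{i,n_k}-\mu_i|<\Delta/2\quad\text{for all }i\text{ and all rounds with }n_k>mK^u. \tag{7}
$$
On this event, arm 1 survives the later rounds. Let $u$ decrease to $a$. ∎

### Proof of Corollary 3

Let $\sigma_*$ be the claimed limit, and suppose that the claim fails. Then there is $\delta>0$ such that, along a subsequence, some arm with $|\sigma_i-\sigma_*|\ge\delta$ is selected with probability at least $\delta/K$. Relabel it as arm 1, and pass to a further subsequence on which its standard deviation converges to some $\sigma$. Assumption (A2) still holds, with $\alpha/2$ in place of $\alpha$. Since $\theta_p=\sigma_*\zeta_p>\sigma\zeta_p$, we have $p\beta>1$, which contradicts Theorem 2. ∎

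### Proof of Theorem 4

Take $\sigma=\sigma_{\rm opt}$ and $\{\sigma_-,\sigma_+\}=\{\sigma_{\rm opt},\sigma_{\rm sub}\}$ in (2). Then $\beta=\max\{1/p,\lambda(\rho\zeta_p)\}$ and $\tau^*=\max\{1,p\}-1/\beta$. Since $T=mK^{\max\{1,p\}+o(1)}$, we have $m\Delta^2=K^{-a+o(1)}$ with $a=\max\{1,p\}-\tau$.

(i) Here $a<1/\beta$. Choose $u$ with $\max\{a,0\}<u<1/\beta\le p$. Then choose a small $\varepsilon$ with $u\lambda((\theta_p+4\varepsilon)/\sigma)<1$. By (1), the number of optimal arms with $Z^i>(\theta_p+4\varepsilon)/\sigma$ on $[0,u\log K]$ is binomial with mean tending to infinity.

By Lemma 9 for the full run, with probability tending to one all such arms survive the rounds with $n_k\le mK^u$. By (7), the later rounds discard every suboptimal arm before any optimal one.

(ii) Here $\rho\zeta_p>\zeta_p$, so $1/\beta<p$ and $\tau^*>0$. If $\tau<\tau^*$, then also $1/\beta<a$. Choose $u$ with $1/\beta<u<\min\{a,p\}$. Lemma 11 applies to each optimal arm. So the probability that any of them survives all rounds with $n_k\le mK^u$ is at most $K^{1-u\beta+o(1)}$, which tends to zero. ∎

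### Proof of Theorem 5

Here $\theta_p=0$, and we take $\sigma_+=1/2$. Let $g$ be a large constant power of two. Apply Lemma 9 once for each power of two $g'\in[g,K]$, with $\varepsilon=\max\{g'^{-1/20},(\log K)^{-2}\}$. In either run, this gives
$$
\Theta_k\le C\big(k^{-1/20}+(\log K)^{-2}\big)\quad\text{for all }k\ge g. \tag{8}
$$
The failure probability is as small as we wish when $g$ and $K$ are large.

Rescale the Brownian motions so that time is measured in units of $m$. A round $k\ge g$ then takes place at a time $t$ with $(K/k)^2\le t\le U:=2K^2/g^2$. Call an optimal arm *safe* if
$$
B_i(t)>f(t):=C_1\sqrt t\,\big((t/K^2)^{1/40}+(\log K)^{-2}\big)\quad\text{for }1\le t\le U .
$$
For a suitable $C_1=C_1(\sigma_-)$, on the event (8) every safe arm survives all rounds $k\ge g$.

We next bound the probability of being safe. By the arcsine law,
$$
\psi(v):=\mathbb P(B>0\text{ on }[1,v])=\frac1\pi\arcsin\frac1{\sqrt v}\in\Big[\frac1{\pi\sqrt v},\frac1{2\sqrt v}\Big].
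$$
Suppose that a path is positive on $[1,3U]$ but not safe. Its first time $t\ge1$ with $B(t)\le f(t)$ lies in some $[2^j,2^{j+1})$ with $2^j\le U$. The path is positive on $[1,2^j]$. After time $t$, it stays positive for a duration of at least $U$, starting from height at most $f(2^{j+1})$. By the strong Markov property and the reflection principle, such paths have total probability at most
$$
\sum_{1\le2^j\le U}\psi(2^j)\frac{f(2^{j+1})}{\sqrt U}\le\frac C{\sqrt U}\Big(g^{-1/20}+\frac1{\log K}\Big).
$$
For large $g$ and $K$, this is at most $\psi(3U)/2$. Hence the optimal arms are safe independently, each with probability at least $\psi(3U)/2\ge g/(20K)$.

(i) Label the given optimal arm as arm 1. With probability at least $1/2$, the reduced run satisfies (8) and $\Theta_k\le C'$ for $k<g$. Arm 1 is then selected if it is safe and satisfies the second event in (6), with $\sigma_-$ in place of $\sigma$. By Fact 3(b), this has probability at least $\kappa/K$.

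(ii) Use the full run. Choose $g$ so large that (8) fails with probability at most $\delta/4$ and $e^{-\alpha g/20}\le\delta/4$. By Lemma 10, $W\le C\sqrt N/\delta$ except with probability $\delta/4$. Outside these exceptional events, an optimal arm survives all rounds $k\ge g$.

In each remaining round, every active average is within $Wg^2/N$ of its mean. The largest mean among the active arms therefore drops by at most $2Wg^2/N$ per round. Since $N\ge T/2$,
$$
\Delta_J\le\frac{2Wg^3}N\le\frac{Cg^3}{\delta\sqrt T}.
$$
∎

### Proof of Theorem 6

(i) Generate the samples of every arm for every round in advance. The standardized averages of the new samples are independent standard Gaussians. Consider a round with $k$ active arms. By Hoeffding's inequality, more than $k/2$ of them have standardized average at most $k^{-1/3}$, except with probability $e^{-\kappa k^{1/3}}$. In that case, an active optimal arm is kept if its standardized average exceeds $\rho k^{-1/3}$.

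Let $g$ be a large constant power of two, and suppose that $K>g$. Independently, each optimal arm meets this requirement in all rounds with $k>g$ with probability at least
$$
\prod_{k=2g,4g,\dots,K}\Big(\frac12-\rho k^{-1/3}\Big)\ge\frac g{2K}.
$$
For large $g$, an optimal arm is therefore among the last $g$ arms with probability at least $1-\delta/2$. If $K\le g$, this step is not needed.

The remaining rounds use fewer than $2g$ averages, each of at least $T/(2gR)$ samples. If $T\ge C\Delta^{-2}\log K$, all of them are within $\Delta/2$ of their means with probability at least $1-\delta/2$. The output is then optimal.

(ii) Choose $u$ with $1/\beta_H<u<\min\{1,1-\tau\}$, and let $r=\lfloor uR\rfloor$. After round $j$, each active arm has $\nu_j=\ell(2^j-1)$ samples. For $v\in\mathbb R^r$, define
$$
\Pi(v)=\mathbb P\big(B(\nu_j)>v_j\text{ for all }j\le r\big).
$$

We first bound $\Pi(0)$. Given $B(\nu_j)=x$, positivity at the earlier times and positivity at $\nu_{j+1}$ are independent, and both have probability increasing in $x$. Chebyshev's association inequality gives
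$$
\mathbb P\big(B(\nu_{j+1})>0\mid B(\nu_1)>0,\dots,B(\nu_j)>0\big)\ge\mathbb P\big(B(\nu_{j+1})>0\mid B(\nu_j)>0\big).
$$
The right side equals $\frac12+\frac1\pi\arcsin\sqrt{\nu_j/\nu_{j+1}}=\frac34-O(2^{-j})$. Hence $\Pi(0)\ge\kappa(3/4)^r$.

Fix an optimal arm, say arm 1. Run the pooled algorithm on the other arms, keeping $K2^{-j}-1$ of them after round $j$. Center all cumulative sums at the suboptimal mean, and let $Y_j$ be the largest sum discarded in round $j$. As with the reduced run, $Y=(Y_1,\dots,Y_r)$ is independent of arm 1. Almost surely, arm 1 survives $r$ rounds of the actual algorithm exactly when its sums exceed $Y$ in every coordinate.

Fewer than $K2^{-r}$ suboptimal arms have sums exceeding $Y$ in every coordinate, because no such arm is discarded. Put $v=Y/\sigma_{\rm sub}$. By Fact 4, except with probability $K^{-2}$,
$$
\Pi(v)\le4\cdot2^{-r}+C(\log K)^2/K\le C2^{-r}.
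$$
The point $v$ lies on the segment from $0$ to $\rho v=Y/\sigma_{\rm opt}$. By Fact 3(a),
$$
\Pi(\rho v)\le\Pi(v)^\rho\,\Pi(0)^{1-\rho}\le C\,2^{-r\rho}(4/3)^{r(\rho-1)}=C\,2^{-r\beta_H}.
$$

The sums of arm 1 are distributed as $\sigma_{\rm opt}B(\nu_j)+\nu_j\Delta$. The drift has squared Cameron–Martin norm $\nu_r\Delta^2/\sigma_{\rm opt}^2\le CK^{\tau-1+u}$, which tends to zero. Choose $q>1$ with $u\beta_H(1-1/q)>1$. By Fact 3(d), arm 1 survives $r$ rounds with probability at most
$$
K^{-2}+CK^{-u\beta_H(1-1/q)}=o(1/K).
$$
A union bound over the optimal arms completes the proof. ∎

## References

[1] J.-Y. Audibert, S. Bubeck, and R. Munos, "Best arm identification in multi-armed bandits," *COLT*, 2010.

[2] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," *ICML*, 2013.

[3] S. Shahrampour, M. Noshad, and V. Tarokh, "On sequential elimination algorithms for best-arm identification in multi-armed bandits," *IEEE Trans. Signal Processing*, 2017.

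[4] P.-A. Wang, R.-C. Tzeng, and A. Proutiere, "Best arm identification with fixed budget: A large deviation perspective," *NeurIPS*, 2023.

[5] M. Khair and J. Komiyama, "Rethinking Successive Rejects algorithms," arXiv:2610.22051, 2026.

[6] Y. Zhao, C. J. Stephens, C. Szepesvári, and K.-S. Jun, "Revisiting simple regret: Fast rates for returning a good arm," *ICML*, 2023.

[7] A. Lalitha, K. Kalantari, Y. Ma, A. Deoras, and B. Kveton, "Fixed-budget best-arm identification with heterogeneous reward variances," *UAI*, 2023.

[8] S. S. Gupta and K. J. Miescke, "Sequential selection procedures: A decision theoretic approach," *Ann. Statist.*, 1984.

[9] "Sequential-Halving Switchback," arXiv:2612.18521, 2026.

[10] A. Haupt and A. Narayanan, "Risk preferences of learning algorithms," arXiv:2205.04619.

[11] S. Goschin, M. L. Littman, and D. H. Ackley, "The effects of selection on noisy fitness optimization," *GECCO*, 2011.

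[12] L. Breiman, "First exit times from a square root boundary," *Proc. Fifth Berkeley Symposium*, 1967.

[13] K. Uchiyama, "Brownian first exit from and sojourn over one sided moving boundary and application," *Z. Wahrsch. Verw. Gebiete*, 1980.

[14] A. Klump, "The inverse first-passage time problem as hydrodynamic limit of a particle system," *Methodol. Comput. Appl. Probab.*, 2023.

[15] J. Bérard and J.-B. Gouéré, "Brunet–Derrida behavior of branching-selection particle systems on the line," *Comm. Math. Phys.*, 2010.

[16] A. Dembo and S. Mukherjee, "No zero-crossings for random polynomials and the heat equation," *Ann. Probab.*, 2015.

[17] A. I. Sakhanenko, "Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed," *Trudy Inst. Mat. (Novosibirsk)*, 1984.

[18] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

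[19] L. D. Pitt, "Positively correlated normal variables are associated," *Ann. Probab.*, 1982.

[20] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, 1973.

[21] V. N. Vapnik, *Statistical Learning Theory*. Wiley, 1998.
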